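\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sE}{\mathscr E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Uncomputable optimal values for forward-backward stochastic systems with Poisson jumps under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the optimal control problem for forward-backward stochastic systems with jumps, with controls adapted to a given subfiltration, cannot in general be solved by an algorithm, even approximately. This already happens on a finite horizon for a linear system with a scalar backward equation, an indefinite quadratic cost, rational coefficients and the control domain $[0,1]$. The subfiltration is generated by one noise-free linear measurement, taken at a Poisson time by a sensor whose identity is partly hidden. The optimal values in this class are exactly the nonpositive upper semicomputable real numbers. We also construct one system, one cost and one control satisfying the maximum principle, such that the optimality of this control is equivalent to the non-halting of a Turing machine encoded in the subfiltration. Hence no verification theorem with algorithmically checkable certificates recognizes all optimal controls. The results carry over to a scalar recursive cost whose generator is smooth, Lipschitz and subject to the comparison theorem.
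\end{abstract}

\section{Introduction}

In a control problem under partial information, the control must be adapted to a prescribed subfiltration of the filtration of the noise. Baghery and {\O}ksendal \cite{BaOk} remarked that dynamic programming is not available for a general subfiltration, and developed a maximum principle instead. Backward and forward-backward systems were treated in \cite{HWX,OkSu}. Meng \cite{Meng} considered fully coupled systems with Poisson jumps, whose coefficients and cost may depend on the whole jump integrand of the backward equation. That paper gives a necessary condition for optimality, and a sufficient condition which requires a convex Hamiltonian.

Later work has enlarged both methods. There is a global necessary condition for fully coupled systems under complete information \cite{HJX}, and a master equation for forward systems with delayed information \cite{SaZh}. Backward linear-quadratic problems with indefinite weights have been solved under partial information when the cost functional is uniformly convex \cite{LYY}. This leaves the basic question about the general problem of \cite{Meng}. Without convexity, is there any method that finds the optimal value, or that confirms the optimality of an optimal control?

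In this paper we show that there is no effective method. We work in a small subclass of the problems of \cite{Meng}, described in Section 2. The horizon is finite, the system is linear, the cost is an indefinite quadratic form, and the control takes values in $[0,1]$. The controller receives one exact linear measurement from a randomly chosen sensor. A problem is specified by finitely many rational numbers. We prove the following.

\begin{itemize}
\item The optimal values in this class are exactly the nonpositive upper semicomputable numbers (Theorem \ref{thm:range}). In particular, there is a single problem which has an optimal control and whose value is not a computable number.
\item There is a fixed system, with a fixed cost and a fixed control $\hat v$, which meets every hypothesis of the sufficient maximum principle of \cite{Meng} except convexity of the Hamiltonian. As the subfiltration varies, it is undecidable whether $\hat v$ is optimal or exceeds the optimal cost by more than $1/4$ (Theorem \ref{thm:ver}). So every sound verification theorem with checkable certificates misses some optimal controls.
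\item The same holds, up to a constant factor in the cost, when one minimizes the initial value of a scalar Lipschitz backward equation satisfying the comparison theorem (Theorem \ref{thm:rec}).
\end{itemize}

The closest earlier results concern other models. Finite team problems are NP-hard \cite{PT86}. On a finite horizon, finite partially observed Markov decision problems are PSPACE-complete \cite{PT87}, and their decentralized versions are NEXP-complete \cite{BGIZ}. All these problems are decidable. Undecidability is known for infinite horizons \cite{MHC} and for quantum control with arbitrarily many pulses \cite{BoPe}. For teams with continuous observations, quantized policies are asymptotically optimal under mild conditions \cite{SYL}. Conditioning can itself be uncomputable \cite{AFR}, but that plays no role here: our filter is a finite mixture of Gaussian laws. Our problem has one controller, who forgets nothing and cannot influence the observations. The description of all possible values is in the spirit of Hochman and Meyerovitch's theorem on entropies of multidimensional shifts \cite{HoMe}. For uncomputable channel capacities, see \cite{Cap} and its references.

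The difficulty comes from the backward equation. Its jump integrand lists the controller's replies to all the messages that could arrive at a given instant. A cost on this integrand can therefore compare the policy with itself at several points, as the verifier of a probabilistically checkable proof does. We arrange these comparisons so that a good policy must encode a solution of a Diophantine system, and apply the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}. The integers are encoded as frequencies, and they are multiplied by comparing the carries of the functions $\xi\mapsto\lfloor n\xi\rfloor$.

Several tools are borrowed. We use the linearity test of Blum, Luby and Rubinfeld \cite{BLR}, with the Fourier analysis of \cite{BCHKS}, and Hyers' doubling argument \cite{Hy}. The representation of numbers by almost additive integer functions is familiar from \cite{AC}. Auxiliary variables that make a Boolean function quadratic are standard \cite{BoHa}. Tests of polynomial equations through linear codes appear in \cite{Sta}, and frequencies are used to test integer equations in recent work on entangled games \cite{MIP}.

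Our construction needs exact measurements and a very large number of sensors. We make no claim about observations with nondegenerate noise, or about a fixed delay of information. Nor do we exclude abstract characterizations of optimality that cannot be checked by an algorithm.

Section 2 states the problem and reduces it to a static one. Section 3 constructs the test. Section 4 determines the optimal values, Section 5 concerns verification theorems, and Section 6 treats recursive costs.

\section{Statement of the optimal control problem}

Let $B$ be a four-dimensional Brownian motion. Consider an independent Poisson point process with marks in a finite set $\sE$, each mark having intensity $1/|\sE|$. We write $N(de,dt)$ for its compensated measure and $\{\mathcal F_t\}$ for the augmented filtration of the two processes. Functions on $\sE$ are identified with vectors of $\R^{\sE}$, with the Euclidean inner product $(\cdot,\cdot)$, and $\one=(1,\dots,1)$.

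The controlled system on $[0,2]$ is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dx_t&=(0,\,dt,\,dB_t), & x_0&=(1,0,0)\in\R\times\R\times\R^4,\\
dy_t&=-v_t\,dt+z_t\,dB_t+\int_{\sE}r_t(e)\,N(de,dt),\qquad & y_2&=0 .
\end{aligned}
\right.
\end{equation}
Thus $x_t=(1,t,B_t)$, and $y$ is scalar. The cost is
\begin{equation}\label{cost}
J(v)=E\int_0^2 (Qr_t,r_t)\,dt,
\end{equation}
where $Q$ is a symmetric rational matrix with $Q\one=0$.

Each mark $e$ is a sensor, given by a rational $5\times6$ matrix $C_e$. Let $\tau$ be the first Poisson time after time $1$, and let $\iota$ be its mark. At time $\tau$ the controller receives the message
\[
O=C_\iota x_\tau\in\R^5 .
\]
The subfiltration $\mathcal G_t\subset\mathcal F_t$ is generated by the null sets and by $(1_{\{\tau\le s\}},\,O1_{\{\tau\le s\}})$, $s\le t$. The mark $\iota$ is not observed separately. Given $\mathcal G_t$, the law of $x_t$ is a finite mixture of possibly degenerate Gaussian laws.

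A control is \emph{admissible} if it is c\`adl\`ag, $\{\mathcal G_t\}$-adapted and $[0,1]$-valued. By martingale representation, \eqref{sys} then has a unique square integrable solution. The problem with data $(\sE,Q,(C_e))$ is to find
\begin{equation}\label{val}
V=\inf\{J(v):v\text{ admissible}\}.
\end{equation}
This is a special case of the problem in \cite[Section 2]{Meng}. It can also be written as a linear coupled system with only a terminal cost. Indeed, if $dx'_t=r_t\,dB^1_t$ and $x'_0=0$, then $J(v)=E(Qx'_2,x'_2)$.

We use the following notions from computability theory. A set is \emph{recursively enumerable} (r.e.) if a program lists its elements. A real number $a$ is \emph{upper semicomputable} if the set of rationals greater than $a$ is r.e., and \emph{lower semicomputable} if $-a$ is upper semicomputable. It is \emph{computable} if it is both; equivalently, a program approximates it to any prescribed accuracy. If $\mathcal K\subset\mathbb N$ is the halting set, then $-\sum_{n\in\mathcal K}4^{-n}$ is upper semicomputable but not computable. A subset of $\R^d$ is \emph{effectively open} if it is the union of an r.e.\ family of open boxes with rational vertices. For $\ell\ge1$, let $U_\ell\subset\R$ be the union of the rational open intervals printed by the $\ell$-th program. Every effectively open subset of $\R$ is some $U_\ell$.

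Throughout the paper,
\[
w(s)=(1-s)^2\exp(-s),\qquad \kappa=\int_0^1w(s)\,ds=1-2\exp(-1)>\tfrac14 .
\]
A \emph{policy} is a Borel function $F:[0,1]\times\R^5\to[0,1]$. It defines the admissible control $v^F_t=1_{\{\tau\le t\}}F(\tau-1,O)$. Let $\vec F_s\in\R^{\sE}$ be the random vector with entries $F(s,C_ex_{1+s})$.

\begin{lem}\label{lem:static}
\textbf{(Reduction to a Static Problem)} For every admissible $v$ there are a policy $F$ and a scalar process $c$ such that, $dt\otimes dP$-almost everywhere,
\begin{equation}\label{r}
r_t=1_{\{1<t\le\tau\}}\big((2-t)\vec F_{t-1}+c_t\one\big).
\end{equation}
For $v=v^F$ this holds with the given $F$. Moreover,
\begin{equation}\label{static}
J(v)=\int_0^1 w(s)\,E(Q\vec F_s,\vec F_s)\,ds .
\end{equation}
\end{lem}

\begin{proof}
Put $\Xi=\int_0^2v_t\,dt$ and $M_t=E[\Xi\,|\,\mathcal F_t]=y_t+\int_0^tv_s\,ds$. The $\sigma$-field $\mathcal G_t$ is trivial on $\{\tau>t\}$. By right continuity, $v$ therefore agrees before $\tau$ with a deterministic function $v^0$. Since $\Xi$ is $\mathcal G_2$-measurable, it is constant on $\{\tau>2\}$, and there is a policy $F$ such that
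\[
\Xi=\int_0^\tau v^0_t\,dt+(2-\tau)F(\tau-1,O)\qquad\text{on }\{\tau<2\}.
\]
Hence $M$ is constant after $\tau$. The variable $\Xi$ depends only on $B$ and on the Poisson points after time $1$. So on $[0,1]$ the process $M$ is a martingale of the Brownian filtration, and is continuous. The only Poisson time at which $M$ can jump is thus $\tau$, and the jump is $\Xi-M_{\tau-}$.

Put $c_t=\int_0^tv^0_s\,ds-M_{t-}$. Both sides of \eqref{r} are predictable, and we have shown that they agree at every Poisson point $(t,e)$. The compensation formula, applied to their squared difference, gives \eqref{r}. Finally $Q\one=0$, the time $\tau$ is independent of $B$, and $P(\tau\ge1+s)=\exp(-s)$. This gives \eqref{static}.
\end{proof}

\begin{rem}
If the message determines the mark, then \eqref{static} gives $V=\kappa\min\{(Qa,a):a\in[0,1]^{\sE}\}$, a finite quadratic program. The results below rely on different sensors being able to send the same message.
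\end{rem}

\section{A Finite Test for Diophantine Conditions}

In this section we show that finitely many binary answers can certify membership in an effectively open set. We need three lemmas. We write $|A|$ for the Lebesgue measure of a set $A$. For a function $a$ on $\R$, put
\[
\Delta_ha(\xi)=a(\xi+h)-a(\xi),\qquad \partial a(\xi,\xi')=a(\xi+\xi')-a(\xi)-a(\xi').
\]
These differences satisfy
\begin{equation}\label{cocycle}
\Delta_ha(\xi)-\Delta_ha(\xi')=\partial a(\xi,\xi'+h)-\partial a(\xi+h,\xi').
\end{equation}

\begin{lem}\label{lem:discrete}
Let $a$ be a Borel function from $\R$ to a countable abelian group. Suppose that $\partial a=0$ on $[0,3]^2$ outside a set of measure at most $1/5$. Then $\Delta_1a=0$ on a subset of $[0,1]$ of measure greater than $1/2$.
\end{lem}

\begin{proof}
For $h\in[0,1]$ let $\omega(h)=|\{\xi\in[0,1]:\Delta_ha(\xi)\ne0\}|$. By \eqref{cocycle}, the pairs in $[0,1]^2$ with $\Delta_ha(\xi)\ne\Delta_ha(\xi')$ have measure at most $2/5$. They include all pairs for which exactly one of the two differences vanishes. Hence $2\omega(h)(1-\omega(h))\le2/5$, and $\omega(h)\ne1/2$.

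The function $\omega$ is continuous, by continuity of translation in $L^1$ applied to the countably many level sets of $a$. Since $\omega(0)=0$, we get $\omega(1)<1/2$.
\end{proof}

\begin{lem}\label{lem:slope}
Let $a:\R\to\R$ be Borel and $\alpha\in\R$. Suppose that $|\partial a|\le1$ on $[0,3]^2$ and that $\Delta_1a=\alpha$ on $[0,3]$, in each case outside a set of measure at most $1/5$. Then, for every $h\in[0,1]$, we have $|\Delta_ha-\alpha h|\le8$ on $[0,2]$ outside a set of measure at most $1/5$.
\end{lem}

\begin{proof}
By \eqref{cocycle}, $|\Delta_ha(\xi)-\Delta_ha(\xi')|\le2$ on $[0,2]^2$ outside a set of measure at most $2/5$. Fixing a suitable $\xi'$ by Fubini's theorem, we obtain a number $g(h)$ such that
\begin{equation}\label{g}
|\Delta_ha-g(h)|\le2\quad\text{on $[0,2]$ outside a set of measure at most }1/5 .
\end{equation}
Choose $R$ such that $|a|\le R$ on $[0,3]$ outside a set of measure at most $1/5$. Then \eqref{g} gives $|g(h)|\le2R+2$. So $S=\sup_{h\in[0,1]}|g(h)-\alpha h|$ is finite.

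Write $2h=h'+j$ with $h'\in[0,1]$ and $j\in\{0,1\}$. Then
\[
\Delta_ha(\xi)+\Delta_ha(\xi+h)=\Delta_{h'}a(\xi)+j\,\Delta_1a(\xi+h').
\]
Some $\xi\in[0,1]$ avoids the four exceptional sets of these four terms. Therefore $|2g(h)-g(h')-j\alpha|\le6$, that is,
\[
\big|2(g(h)-\alpha h)-(g(h')-\alpha h')\big|\le6 .
\]
It follows that $2S\le S+6$, so $S\le6$. Together with \eqref{g}, this proves the lemma.
\end{proof}

Let $\chi_n(\eta)=\exp(2\pi i n\eta)$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. The next lemma is the standard Fourier analysis of the linearity test \cite{BLR,BCHKS}.

\begin{lem}\label{lem:blr}
Let $\phi$ be a $1$-periodic Borel function with $|\phi|=1$. There is $n\in\Z$ such that
\[
\|\phi-\chi_n\|^2\le\int_0^1\!\!\int_0^1|\phi(\eta)\phi(\eta')-\phi(\eta+\eta')|^2\,d\eta\,d\eta' .
\]
\end{lem}

\begin{proof}
The right side equals $2-2\sum_n|\hat\phi(n)|^2\,\mathrm{Re}\,\hat\phi(n)=\sum_n|\hat\phi(n)|^2\|\phi-\chi_n\|^2$, and $\sum_n|\hat\phi(n)|^2=1$.
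\end{proof}

A \emph{query} is a map $A(\zeta,\theta)=(\lambda,L(\zeta,\theta))$, where $\lambda$ is a positive integer, called the \emph{label}, and $L:\R^4\times\R^2\to\R^4$ is affine with rational coefficients. A \emph{test} consists of finitely many queries $A_j$ and a set of accepted answer vectors with entries $\pm1$. Different queries may have the same label. A \emph{strategy} is a Borel function $f:\mathbb N\times\R^4\to\{-1,1\}$. It \emph{passes} at $(\zeta,\theta)$ if the vector $(f(A_j(\zeta,\theta)))_j$ is accepted, and \emph{fails} otherwise. Put
\[
\mathcal B=[0,3]^2\times[0,1]^2,\qquad \gamma=1/200,\qquad \epsilon_0=\gamma^2/5=5\cdot10^{-6}.
\]

\begin{thm}\label{thm:test}
\textbf{(The Finite Test)} For every effectively open $W\subset\R^2$ there is a test with the following properties.
\begin{itemize}
\item[(a)] There are strategies $f_\theta$, $\theta\in W$, jointly Borel in $\theta$ and their argument, such that $f_\theta$ passes at $(\zeta,\theta)$ for every $\zeta\in\R^4$.
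\item[(b)] If $\theta\in[0,1]^2\setminus W$, then every strategy fails at $(\zeta,\theta)$ for all $\zeta$ in a subset of $\mathcal B$ of measure at least $\epsilon_0$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1. A Diophantine system.} Let $\mathcal S$ be the set of $(n_1,n_2,n_3)\in\Z^3$ such that $n_1\ge1$ and the square
\[
\{\theta:\ |n_1\theta_1-n_2|\le9,\ |n_1\theta_2-n_3|\le9\}
\]
lies in one of the boxes listed for $W$. This set is r.e. If $\theta\in W$, then $(n_1,\lfloor n_1\theta_1\rfloor,\lfloor n_1\theta_2\rfloor)\in\mathcal S$ for all large $n_1$.

The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} states that every r.e.\ subset of $\Z^3$ is the projection of the set of integer zeros of a polynomial with integer coefficients. Introduce a variable for each intermediate result in the evaluation of this polynomial. We obtain a finite system $\Sigma$ in integers $n_0,\dots,n_D$, consisting of $n_0=1$ and of equations
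\[
n_i+n_j=n_k,\qquad n_in_j=n_k,
\]
such that $\mathcal S$ is the set of triples $(n_1,n_2,n_3)$ which extend to a solution.

\smallskip
\emph{Step 2. Replacing multiplication by linear conditions.} The unknowns are now integers $\nu_0,\dots,\nu_D$ and Borel functions from $\R$ to $\Z$. There is one function $a_i$ for each $i$, and one function $b_{ijk}$ for each product equation of $\Sigma$. Consider the following conditions at a point $(\xi,\xi')$.
\begin{itemize}
\item[(C1)] $\nu_i+\nu_j=\nu_k$, for each sum equation of $\Sigma$.
\item[(C2)] $\partial a_i(\xi,\xi')\in\{0,\nu_0\}$, for each $i$.
\item[(C3)] $\Delta_1a_i(\xi)=\nu_i$, for each $i$.
\item[(C4)] $(\partial a_i,\partial b_{ijk})(\xi,\xi')\in\{(0,0),(\nu_0,\nu_j)\}$, for each product equation.
\item[(C5)] $\Delta_1b_{ijk}(\xi)=\nu_k$, for each product equation.
\item[(C6)] $\Delta_{\theta_j}a_1(\xi)\in\{\nu_{j+1},\nu_{j+1}+\nu_0\}$, for $j=1,2$.
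\end{itemize}

Let $\theta\in W$. In a fixed enumeration of the solutions of $\Sigma$, take the first one with $n_2=\lfloor n_1\theta_1\rfloor$ and $n_3=\lfloor n_1\theta_2\rfloor$. This choice is Borel in $\theta$. Then
\begin{equation}\label{honest}
\nu_i=n_i,\qquad a_i(\xi)=\lfloor n_i\xi\rfloor,\qquad b_{ijk}(\xi)=n_j\lfloor n_i\xi\rfloor
\end{equation}
satisfy (C1)--(C6) at every point.

We claim the following converse. \emph{If $\theta\in[0,1]^2$, $\nu_0\ne0$, and (C1)--(C6) hold on $[0,3]^2$ outside a set of measure at most $1/5$, then $\theta\in W$.}

Under these hypotheses (C1) holds. Conditions (C3), (C5) and (C6) hold for $\xi\in[0,3]$ outside a set of measure at most $1/15$. By (C2), Lemma \ref{lem:discrete} applies to $a_i$ modulo $\nu_0$. Together with (C3), it shows that $\nu_0$ divides $\nu_i$. Put $n_i=\nu_i/\nu_0$. These integers satisfy $n_0=1$ and the sum equations.

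For a product equation, (C4) shows that Lemma \ref{lem:discrete} applies to the integer-valued function $b_{ijk}-n_ja_i$. Together with (C3) and (C5), it gives $\nu_k-n_j\nu_i=0$, that is, $n_k=n_in_j$. So the $n_i$ solve $\Sigma$, and $(n_1,n_2,n_3)\in\mathcal S$.

Finally, apply Lemma \ref{lem:slope} to $a_1/\nu_0$, with $\alpha=n_1$ and $h=\theta_j$. Together with (C6), it gives $|n_1\theta_j-n_{j+1}|\le9$ for $j=1,2$. By the definition of $\mathcal S$, $\theta\in W$. The claim is proved.

\smallskip
\emph{Step 3. The test.} Regard each $\nu_i$ as the value at $0$ of one more unknown function. A \emph{term} is an expression $T=a(\rho)$ occurring in (C1)--(C6), where $a$ is an unknown function and $\rho$ is one of
\[
0,\quad \xi,\quad \xi',\quad \xi+\xi',\quad \xi+1,\quad \xi+\theta_1,\quad \xi+\theta_2 .
\]
Each condition offers at most two alternatives. Each alternative consists of equations $\sum\pm T=0$ with at most four summands.

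Give each unknown function $a$ ten labels of its own. We read the ten answers of a strategy at the point $(\rho,\eta,0,0)$ as the binary code of a $1024$-th root of unity $\Phi_a(\rho,\eta)$. For $T=a(\rho)$ write $\Phi_T(\eta)=\Phi_a(\rho,\eta)$. At $\zeta=(\xi,\xi',\eta,\eta')$, the test accepts if all of the following hold.
\begin{itemize}
\item[(T1)] $|\Phi_T(\eta)\Phi_T(\eta')-\Phi_T(\eta+\eta'-j)|\le3\gamma$, for each term $T$ and for $j=0,1$.
\item[(T2)] (C1)--(C6) hold with each equation $\sum\pm T=0$ replaced by $|\prod\Phi_T(\eta)^{\pm1}-1|\le4\gamma$.
\item[(T3)] $|\Phi_{\nu_0}(\eta)+\Phi_{\nu_0}(\eta+\frac12)|\le2\gamma$.
\end{itemize}
This involves finitely many queries.

For (a), take the functions \eqref{honest}. Let $\Phi_a(\rho,\eta)$ be the root of unity nearest to $\chi_{a(\rho)}(\eta)$, with a fixed rule for ties. The error is at most $\pi/1024<\gamma$. Hence (T1) and (T2) hold at every $\zeta$, and so does (T3), because $\nu_0=1$.

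\smallskip
\emph{Step 4. Proof of (b).} Let $\theta\in[0,1]^2$, and suppose that a strategy fails only on a subset of $\mathcal B$ of measure less than $\epsilon_0$. We show that $\theta\in W$.

For each unknown function, define $a(\rho)=n$ if $\|\Phi_a(\rho,\cdot)-\chi_n\|\le4\gamma$, and $a(\rho)=0$ if there is no such $n$. Distinct characters are at distance $\sqrt2$, so $a$ is well defined. It is Borel by Fubini's theorem.

Call $(\xi,\xi')\in[0,3]^2$ \emph{good} if the pairs $(\eta,\eta')\in[0,1]^2$ at which the strategy fails have measure at most $\gamma^2$. The pairs that are not good have measure at most $1/5$. Fix a good pair. Apply Lemma \ref{lem:blr} to the periodic extension of $\Phi_T|_{[0,1)}$. By (T1), the double integral is at most $9\gamma^2+4\gamma^2<16\gamma^2$. Hence every term, now an integer, satisfies
\begin{equation}\label{close}
\|\Phi_T-\chi_T\|\le4\gamma .
\end{equation}

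The requirements (T2) and (T3) do not involve $\eta'$, so they hold for $\eta\in[0,1]$ outside a set of measure at most $\gamma^2$. For each condition, one alternative therefore holds in the sense of (T2) on a set $Y\subset[0,1]$ with $|Y|\ge1/3$. Take an equation of this alternative, and let $n=\sum\pm T$. By (T2) and \eqref{close},
\[
\|\chi_n-1\|_{L^2(Y)}\le4\gamma+16\gamma=1/10 .
\]
Suppose $n\ne0$. Since $|\chi_n(\eta)-1|\ge4\,\mathrm{dist}(n\eta,\Z)$, we have $|\chi_n-1|\ge1/2$ on $[0,1]$ outside a set of measure at most $1/4$. Then $\|\chi_n-1\|^2_{L^2(Y)}\ge\frac1{12}\cdot\frac14>\frac1{100}$, a contradiction. So $n=0$, and (C1)--(C6) hold at every good pair.

Suppose that $\nu_0=0$. By (T3), on a subset of $[0,\frac12]$ of measure at least $1/4$,
\[
2-2\gamma\le|\Phi_{\nu_0}(\eta)-1|+|\Phi_{\nu_0}(\eta+\tfrac12)-1| .
\]
Taking $L^2$ norms and using \eqref{close} gives $1-\gamma\le8\gamma$, which is false. So $\nu_0\ne0$, and the claim of Step 2 gives $\theta\in W$.
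\end{proof}

\section{The Optimal Values under Partial Information}

We now turn the test into a quadratic cost. In the next theorem the system and the cost are fixed, and only the subfiltration depends on $\ell$.

\begin{thm}\label{thm:value}
\textbf{(The Value Formula)} There are a finite set $\sE$, a symmetric rational matrix $Q$ with $Q\one=0$, rational $5\times6$ matrices $C^0_e,C^1_e$, and a rational $K_0>0$ with the following property. For every $\ell\ge1$, the problem \eqref{sys}--\eqref{val} with sensors $C_e=C^0_e+\ell^{-1}C^1_e$ has an optimal control, and its value is
\begin{equation}\label{formula}
V_\ell=-\kappa K_0-\int_{U_\ell\cap(0,1)}w(s)\,ds .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1. A cost for the test.} The set
\[
W=\bigcup_{\ell\ge1}U_\ell\times\Big(\frac2{2\ell+1},\frac2{2\ell-1}\Big)
\]
is effectively open, and $(s,1/\ell)\in W$ if and only if $s\in U_\ell$. Let $A_2,\dots,A_m$ be the queries of the test for $W$ given by Theorem \ref{thm:test}. Add a query $A_1$ with a new label and with $L=0$. Its answer is a constant, by which a strategy chooses whether to take the test. With $\Lambda=10^{12}$, define for $\sigma\in\{-1,1\}^m$
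\[
c(\sigma)=
\begin{cases}
0&\text{if }\sigma_1=-1,\\
-1&\text{if $\sigma_1=1$ and $(\sigma_2,\dots,\sigma_m)$ is accepted},\\
\Lambda-1&\text{otherwise}.
\end{cases}
\]

Fix $s\in(0,1)$ and $\ell$, and evaluate all queries at $\zeta=B_{1+s}$ and $\theta=(s,1/\ell)$. On $\mathcal B$ the density of $\zeta$ is at least $(4\pi)^{-2}\exp(-10)>2\cdot10^{-7}$. If $s\notin U_\ell$, every strategy therefore fails with probability at least $1/\Lambda$. If $s\in U_\ell$, the strategy $f_\theta$ always passes. Hence
\begin{equation}\label{minc}
\min_f E\,c\big(f(A_1),\dots,f(A_m)\big)=-1_{U_\ell}(s).
\end{equation}

\smallskip
\emph{Step 2. A quadratic form.} Introduce a variable $u_\beta$ for each $\beta\in\{-1,1\}^m$, and put
\[
G(\sigma,u)=-\sum_\beta\big(\Lambda-c(\beta)\big)\,\frac{1+u_\beta}2\,\big((\beta,\sigma)-m+1\big).
\]
This polynomial is affine in $\sigma$ and affine in $u$, and $\Lambda-c(\beta)>0$. For $\sigma\in\{-1,1\}^m$, the last factor is $1$ if $\beta=\sigma$, and at most $-1$ otherwise. So
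\begin{equation}\label{minu}
\min_{|u_\beta|\le1}G(\sigma,u)=c(\sigma)-\Lambda .
\end{equation}
The minimum is attained at $u^\sigma$, where $u^\sigma_\beta=1$ for $\beta=\sigma$ and $u^\sigma_\beta=-1$ otherwise.

Let $G_0,G_1,G_2$ be the homogeneous parts of $G$. Let $K$ be an integer greater than the sum of the absolute values of the coefficients of $G$. With one more variable $u_*$, define the quadratic form
\[
\tilde G(\sigma,u,u_*)=G_2(\sigma,u)+u_*G_1(\sigma,u)-Ku_*^2 .
\]
Thus $\tilde G(\sigma,u,1)=G(\sigma,u)-G_0-K$. Put $K_0=\Lambda+G_0+K>0$.

Attach a query to each new variable, with a new label in each case. For $u_\beta$ take $L(\zeta,\theta)=\zeta$, and for $u_*$ take $L=0$. Let $I$ index all the variables of $\tilde G$, and let $A_j=(\lambda_j,L_j)$, $j\in I$, be their queries. We claim that
\begin{equation}\label{minG}
\min_f E\,\tilde G\big((f(A_j))_{j\in I}\big)=-K_0-1_{U_\ell}(s),
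\end{equation}
where $f$ now ranges over Borel functions with values in the interval $[-1,1]$.

The answer $u_*$ is a constant and $\tilde G$ is concave in it, so we may assume $u_*=\pm1$. Since $\tilde G$ is even, we may assume $u_*=1$. Keep the answers $u_\beta$ fixed. The expectation is then an affine function of the restriction of $f$ to the labels of $A_1,\dots,A_m$. This restriction is the average, over $a$ uniform in $[-1,1]$, of the strategies $2\cdot1_{\{f>a\}}-1$. One of these strategies does at least as well as $f$. The lower bound in \eqref{minG} now follows from \eqref{minu} and \eqref{minc}.

The bound is attained as follows. If $s\in U_\ell$, answer $A_1$ by $1$, use $f_\theta$ on the test, and put $u=u^{\sigma(\zeta)}$ and $u_*=1$. Here $\sigma(\zeta)$ is the vector of answers to $A_1,\dots,A_m$, which the queries of the $u_\beta$ determine because they contain $\zeta$. If $s\notin U_\ell$, use the constant answers
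\begin{equation}\label{fhat}
\hat f=(\hat\sigma,u^{\hat\sigma},1),\qquad \hat\sigma=(-1,\dots,-1),
\end{equation}
for which $\tilde G(\hat f)=-K_0$. These minimizers are jointly Borel in $s$ and their argument.

\smallskip
\emph{Step 3. The control problem.} Let $\sE=I\times\{0,1\}$, and define the sensors and the cost by
\begin{align*}
C_{(j,b)}(1,t,\zeta)&=\big(2\lambda_j+b,\ L_j(\zeta,(t-1,1/\ell))\big),\\
(Qr,r)&=\tilde G\big((r(j,1)-r(j,0))_{j\in I}\big).
\end{align*}
The sensors have the required form, and $Q\one=0$. For a policy $F$ and a fixed $s$, put
\[
f(\lambda,\cdot)=F(s,(2\lambda+1,\cdot))-F(s,(2\lambda,\cdot)).
\]
Then $f$ takes values in $[-1,1]$, and $(Q\vec F_s,\vec F_s)=\tilde G((f(A_j))_{j\in I})$. Conversely, every jointly Borel family of such functions $f$ comes from a policy: use the positive part of $f$ at $2\lambda+1$ and its negative part at $2\lambda$. Now \eqref{static} and \eqref{minG} give \eqref{formula}, and the minimizers of Step 2 give an optimal control.
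\end{proof}

\begin{thm}\label{thm:range}
\textbf{(The Set of Optimal Values)} A real number is the value of a problem \eqref{sys}--\eqref{val} if and only if it is nonpositive and upper semicomputable. Every such number is the value of a problem that has an optimal control.
\end{thm}

\begin{proof}
Let $V$ be the value of a problem. The zero control has cost $0$, so $V\le0$. The right side of \eqref{static} is a Lipschitz function of the policy in $L^1(\mu)$, where $\mu$ is the finite Borel measure
\[
\mu(\cdot)=\sum_e\int_0^1P\big((s,C_ex_{1+s})\in\cdot\,\big)\,ds .
\]
Polynomials with rational coefficients, truncated to $[0,1]$, are dense among the policies for this norm. This follows from the density of continuous functions and from Weierstrass' theorem on compact sets. For such a policy, \eqref{static} is a Gaussian integral of a bounded function with computable Lipschitz constants on bounded sets. It can therefore be computed to any accuracy. So $V$ is the infimum of a uniformly computable sequence, and is upper semicomputable.

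Conversely, the value $0$ is obtained with $Q=0$. Let $V<0$ be upper semicomputable. Choose a rational $\rho>0$ with $-\kappa(K_0+1)<V/\rho<-\kappa K_0$. Then $a=-\kappa K_0-V/\rho$ is lower semicomputable and lies in $(0,\kappa)$. The interval
\[
\Big\{s\in(0,1):\int_0^sw(s')\,ds'<a\Big\}
\]
is effectively open, so it equals some $U_\ell$. The integral of $w$ over it is $a$. By Theorem \ref{thm:value}, $V_\ell=V/\rho$. Replacing $Q$ by $\rho Q$ completes the proof.
\end{proof}

\begin{cor}\label{cor:rate}
There is a problem \eqref{sys}--\eqref{val} which has an optimal control and whose value $V$ is not computable. For this problem, let $v^n$ be any admissible controls whose costs can be computed to any accuracy, uniformly in $n$. Then $J(v^n)-V$ is not bounded above by any computable sequence of rationals tending to zero.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:range} to $-\sum_{n\in\mathcal K}4^{-n}$. A bound of the stated kind would give an algorithm for approximating $V$.
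\end{proof}

The proof of Theorem \ref{thm:range} gives a computable minimizing sequence for this problem. By the corollary, its error is not even $O(1/\log\log n)$. Likewise, no Bellman equation for this problem, on any state space, has an effective approximation scheme with computable error bounds tending to zero.

\section{Verification Theorems under Partial Information}

We keep the family of Theorem \ref{thm:value}. For the system \eqref{sys} and the cost \eqref{cost}, the adjoint processes of \cite[Section 3]{Meng} attached to the forward equation vanish. The remaining adjoint equation and the Hamiltonian are
\begin{equation}\label{adj}
dk_t=-2|\sE|\int_{\sE}(Qr_t)(e)\,N(de,dt),\quad k_0=0,\qquad H(r,v,k)=-kv+(Qr,r).
\end{equation}
The sufficient maximum principle of \cite{Meng} asks for three things: integrability, convexity, and the minimum condition
\begin{equation}\label{mp}
E[H(r_t,v_t,k_t)\,|\,\mathcal G_t]=\min_{a\in[0,1]}E[H(r_t,a,k_t)\,|\,\mathcal G_t].
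\end{equation}

With $\hat f$ as in \eqref{fhat}, define
\[
\hat F(j,1)=\max(\hat f_j,0),\qquad \hat F(j,0)=\max(-\hat f_j,0),\qquad \hat v_t=1_{\{\tau\le t\}}\hat F(\iota).
\]
The number $\hat F(\iota)$ is determined by the first coordinate of the message. So the same process $\hat v$ is admissible for every $\ell$.

\begin{thm}\label{thm:ver}
\textbf{(Undecidability of Optimality)}
\begin{itemize}
\item[(a)] The adjoint process $\hat k$ of $\hat v$ is bounded and does not depend on $\ell$. The control $\hat v$ minimizes the Hamiltonian pathwise, and in particular satisfies \eqref{mp} for every $\ell$.
\item[(b)] From a Turing machine one can compute an index $\ell$ with the following property. If the machine never halts, then $\hat v$ is optimal. If it halts, then $J(\hat v)-V_\ell=\kappa>1/4$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Put $g=2Q\hat F$. By \eqref{r}, $2Q\hat r_t=1_{\{1<t\le\tau\}}(2-t)g$. Since $(g,\one)=0$, the compensator in \eqref{adj} vanishes, and
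\[
\hat k_t=-|\sE|\,(2-\tau)\,g(\iota)\,1_{\{\tau\le t\}} .
\]
Before $\tau$ the Hamiltonian does not depend on $v$. After $\tau$, the coefficient of $v$ has the sign of $g(\iota)$. So it suffices to show that $g<0$ where $\hat F=1$, and $g>0$ where $\hat F=0$.

We have $g(j,1)=-g(j,0)=\partial_j\tilde G(\hat f)$. The required signs therefore amount to $\hat f_j\,\partial_j\tilde G(\hat f)<0$ for all $j\in I$. At $\hat f$,
\[
\frac{\partial\tilde G}{\partial\sigma_i}=-\Lambda\hat\sigma_i,\qquad
\frac{\partial\tilde G}{\partial u_\beta}=-\frac{\Lambda-c(\beta)}2\big((\beta,\hat\sigma)-m+1\big),\qquad
\frac{\partial\tilde G}{\partial u_*}=G_1(\hat\sigma,u^{\hat\sigma})-2K .
\]
Each derivative has the sign opposite to that of the corresponding entry of $\hat f$. This proves (a).

(b) By \eqref{static}, $J(\hat v)=\kappa\tilde G(\hat f)=-\kappa K_0$. So $J(\hat v)-V_\ell=\int_{U_\ell\cap(0,1)}w(s)\,ds$. Let $\ell$ be the index of the program which simulates the machine and prints the interval $(0,1)$ if the machine halts.
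\end{proof}

The processes $\hat k$, $y$ and $r$ are bounded, so the integrability hypotheses of \cite{Meng} hold too. Convexity of $H$ is the only hypothesis missing.

To state what this means for other sufficient conditions, call a \emph{verification procedure} any algorithm which reads $\ell$ and a finite certificate, and may accept them. It is \emph{sound} if acceptance implies $J(\hat v)\le V_\ell+1/4$. For example, a certificate could be a finite description of adjoint processes, of a subsolution of a Bellman equation, or of a dual variable, together with a formal proof of the required inequalities.

\begin{cor}\label{cor:ver}
No algorithm computes $V_\ell$ from $\ell$ with error at most $1/8$. For every sound verification procedure there is an $\ell$ for which $\hat v$ is optimal but no certificate is accepted. If ZFC is consistent, there is an $\ell$ for which $\hat v$ is optimal and ZFC does not prove it.
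\end{cor}

\begin{proof}
Since $\kappa>1/4$, an algorithm with error at most $1/8$ would decide the halting problem, by Theorem \ref{thm:ver}(b). Suppose that a sound procedure accepted a certificate whenever $\hat v$ is optimal. A search through all certificates would then enumerate the machines that never halt, which is impossible. For the last assertion, take the machine that searches for a contradiction in ZFC. Theorem \ref{thm:ver} is a theorem of ZFC, so a proof that $\hat v$ is optimal would be a proof that ZFC is consistent. This is excluded by G\"odel's second incompleteness theorem.
\end{proof}

\section{Recursive Costs under Partial Information}

A running cost on $r$ is allowed in \cite{Meng}, but one might suspect that it alone causes the difficulty. We now remove it. The cost will be the initial value of a scalar backward equation satisfying the comparison theorem. This is the standard recursive criterion, and the comparison theorem is what underlies dynamic programming for it under complete information.

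Take any data $(\sE,Q,(C_e))$. Attach to each Poisson point an independent uniform sign $\varsigma=\pm1$, and enlarge $\mathcal F_t$ accordingly. Let $N'$ be the compensated measure of the resulting point process on $\sE'=\sE\times\{-1,1\}$. The subfiltration $\mathcal G_t$ and the admissible controls are unchanged.

For $R\in\R^{\sE'}$ put $\bar R(e)=\frac12(R(e,1)-R(e,-1))$. Let $\Pi$ be the orthogonal projection of $\R^{\sE}$ onto $\one^\perp$. Let $\vartheta$ be a smooth function with compact support, equal to $1$ on $[0,|\sE|]$. For a rational $\epsilon>0$, define
\[
\psi(R)=\epsilon\,(Q\bar R,\bar R)\,\vartheta(|\Pi\bar R|^2).
\]
This is a smooth, compactly supported function of $\Pi\bar R$. Choose $\epsilon$ so small that each partial derivative of $\psi$ is at most $1/(2|\sE'|)$ in absolute value. The gradient of $\psi$ with respect to the intensity measure then takes values in $[-\frac12,\frac12]$, so the comparison theorem of \cite{Roy} applies to the backward equation in
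\begin{equation}\label{rec}
\left\{
\begin{aligned}
dX_t&=\int_{\sE'}\varsigma\,N'(de\,d\varsigma,dt), & X_0&=0,\\
dY_t&=-\big(X_tv_t+\psi(R_t)\big)dt+Z_t\,dB_t+\int_{\sE'}R_t(e,\varsigma)\,N'(de\,d\varsigma,dt),\quad & Y_2&=0 .
\end{aligned}
\right.
\end{equation}
The generator is smooth and globally Lipschitz for $v\in[0,1]$. Hence \eqref{rec} has a unique square integrable solution \cite{TaLi}.

\begin{thm}\label{thm:rec}
\textbf{(The Recursive Cost)} For every admissible control, $Y_0=\epsilon J(v)$. Consequently, for the problem of minimizing $Y_0$, Corollary \ref{cor:rate} holds, and so do Theorem \ref{thm:ver}(b) and Corollary \ref{cor:ver} with all costs and tolerances multiplied by $\epsilon$.
\end{thm}

\begin{proof}
Let $(y,z,r)$ solve \eqref{sys}. The processes $y$ and $r$ are bounded. Let $(y',z',r')$ solve, in the filtration without signs,
\[
dy'_t=-\epsilon(Qr_t,r_t)\,dt+z'_t\,dB_t+\int_{\sE}r'_t(e)\,N(de,dt),\qquad y'_2=0 .
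\]
Then $y'_0=\epsilon J(v)$. Put $Y=Xy+y'$. The function $\varsigma\,r_t(e)$ has mean zero in $\varsigma$, so the bracket $[X,y]$ is its integral against $N'$. It\^o's product formula gives
\[
dY_t=-\big(X_tv_t+\epsilon(Qr_t,r_t)\big)dt+(X_tz_t+z'_t)\,dB_t+\int_{\sE'}R_t(e,\varsigma)\,N'(de\,d\varsigma,dt),
\]
where
\[
R_t(e,\varsigma)=X_{t-}r_t(e)+r'_t(e)+\varsigma\big(y_{t-}+r_t(e)\big).
\]
These processes are square integrable, because $\sup_t|X_t|$ and $\int_0^2|z_t|^2dt$ have moments of all orders.

Now $\bar R_t=y_{t-}\one+r_t$. By \eqref{r}, any two entries of $r_t$ differ by at most $1$, so $|\Pi\bar R_t|^2\le|\sE|$. Hence $\psi(R_t)=\epsilon(Qr_t,r_t)$, and $Y$ solves \eqref{rec}. Since $X_0=0$, we obtain $Y_0=y'_0=\epsilon J(v)$. The remaining assertions follow because $\epsilon$ is a positive rational.
\end{proof}

\end{document}
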